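# DIMENSION LIMITS FOR MODULATION CONFIDENCE SETS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Running Head: Dimension Limits for Confidence Sets

The REACT confidence ball for a density shrinks $p$ empirical cosine coefficients by a modulator chosen from the same $n$ observations. We ask how large $p$ can be when the class of modulators is restricted by its uniform entropy. For bounded densities, the maximal inequality behind the method holds with the extra factor $\{(p/n)/\log(1+p/n)\}^{1/2}$, and this factor is attained. We then consider bounded densities of positive Sobolev smoothness, classes containing the monotone modulators, and $n\le p=o(n^2)$. If $p=O(n)$, the consistently studentized ball has asymptotically exact coverage for every class satisfying a uniform entropy condition. If $p/n\to\infty$, there is a convex class satisfying that condition for which coverage tends to zero at every density in the model. For entropy of order $u^{-\gamma}$, $1<\gamma<2$, the threshold within this range is $n^{2/\gamma}$ for general classes and $n^{\gamma/(2\gamma-2)}$ for convex ones, up to logarithms.

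AMS subject classification. Primary 62G07, 62G15; secondary 62G20, 60E15.

Keywords and Phrases: Confidence sets, density estimation, modulation, maximal inequalities, metric entropy.

## 1 Introduction

Beran and Dümbgen (1998) constructed confidence balls around shrinkage estimators in regression. The shrinkage factors may be selected from a large convex class, subject to a uniform entropy condition. Jang, Genovese and Wasserman, henceforth JGW, carried the construction to density estimation, where the empirical coefficients are dependent. They used monotone modulators and $p=o(n^{1/3})$ coefficients, and proposed an entropy theory for dependent processes to justify the selection. They asked whether the restriction on $p$ can be weakened.

We determine how far an entropy theory can go. For bounded Sobolev densities and $n\le p=o(n^2)$, the entropy condition guarantees coverage exactly when $p=O(n)$. Stronger entropy bounds allow larger $p$, and the exponent then depends on whether the class is convex.

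The obstruction is specific to density estimation. In regression, the set of coefficients with unusually large errors carries about $p$ bits. In density estimation it is almost determined by the sample rounded to a fine grid, which carries about $n\log(1+p/n)$ bits. When $p\gg n$, a class of small entropy can therefore contain a modulator tailored to every possible sample. Our maximal inequality shows that this count gives the exact order of the loss.

Several later papers treat large $p$ in other ways. Robins and van der Vaart (2006) allow any center by splitting the sample. Lerasle (2010) avoids splitting for a finite family of $N$ projections with $\sqrt p\log N=O(n)$, using a conservative margin of order $\sqrt p\log N/n$. Lerasle, Magalhães and Reynaud-Bouret (2015) prove oracle inequalities for finite families of weights with $p=O(n)$. Robins, Li, Tchetgen Tchetgen and van der Vaart (2016) prove asymptotic normality of the relevant quadratic statistic for a nonrandom kernel and $n\ll p\ll n^2$. The classical bound for degenerate $U$-processes (Nolan and Pollard, 1987) integrates the entropy itself, whereas the method needs its square root. To our knowledge, the inequality and the thresholds below are new.

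## 2 Review of Modulation and Entropy

Write $|x|$ for the Euclidean norm, $\circ$ for the entrywise product, and
$$\|x\|_T=\sup_{t\in T}|\langle t,x\rangle|,\qquad T\subset\mathbb R^p .$$
Let $N(u,T)$ be the supremum, over probability measures $Q$ on $\{1,\dots,p\}$, of the number of closed $L_2(Q)$ balls of radius $u$ needed to cover $T$. Put
$$J(\eta,T)=\int_0^\eta\sqrt{\log N(u,T)}\,du,\qquad J(T)=J(1,T).$$

A modulator is a vector $\lambda\in[0,1]^p$ of shrinkage factors. The REACT method minimizes an unbiased risk estimate over a class of modulators and uses loss minus estimated risk as a pivot. For a standard normal vector $Z$ and $0\in T\subset[-1,1]^p$, the analysis of Beran and Dümbgen rests on the bound
$$\mathbb E\|(Z_j^2-1)_{j\le p}\|_T\le C\,J(T)\sqrt p, \tag{1}$$
which holds for every $p$.

The class $\mathcal M$ of nonincreasing modulators satisfies $\log N(u,\mathcal M)\le C/u$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Call a sequence of compact sets $\mathcal M\subset\Lambda_n\subset[0,1]^p$ *regular* if
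$$\lim_{\eta\downarrow0}\limsup_n J(\eta,\Lambda_n)=0 .$$
Then $J(\Lambda_n)=O(1)$, by concavity in $\eta$. A regular sequence *has exponent* $\gamma$ if $\log N(u,\Lambda_n)\le Ku^{-\gamma}$ for some $K$ and all $n$ and $u$.

## 3 Density Estimation

Let $Y_1,\dots,Y_n$ be independent with density $f=1+\sum_{j\ge1}\theta_j\phi_j$ on $[0,1]$, where $\phi_j(y)=\sqrt2\cos(\pi jy)$. Let $\hat\theta_j$ and $\hat\sigma_j^2$ be the sample mean and unbiased sample variance of the $\phi_j(Y_i)$. Put $\sigma_j^2=\operatorname{Var}\phi_j(Y_1)$ and
$$E_j=\sqrt n(\hat\theta_j-\theta_j),\qquad U_j=E_j^2-\hat\sigma_j^2 .$$
The vectors $\theta,\hat\theta,E,U$ consist of the first $p$ coordinates. Define
$$D=n\log(1+p/n),\qquad \kappa=\sqrt{p/D}\ge1 .$$
The first theorem is the density analogue of (1).

**THEOREM 3.1.** *Let $n\ge2$ and $p\ge1$.*

1. *If $f\le M$ and $0\in T\subset[-1,1]^p$, then $\mathbb E\|U\|_T\le C_M\,\kappa\,J(T)\sqrt p$, where $C_M$ depends only on $M$.*
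2. *If $f\equiv1$, there is a set $0\in V\subset\{0,1\}^p$ with $\mathbb E\|U\|_V\ge c\,\kappa\,J(V)\sqrt p>0$, where $c$ is an absolute constant.*

For the confidence statements, fix $m>0$, $C_0>0$, $M>1$ and $0<\alpha<1$, and assume
$$f\in\mathcal F=\Big\{f\le M:\ \sum_j j^{2m}\theta_j^2\le C_0\Big\},\qquad n\le p=o(n^2). \tag{2}$$
For $m>1/2$ and $M$ large, $\mathcal F$ is the class of JGW. The loss, risk and risk estimate are
$$L(\lambda)=|\lambda\circ\hat\theta-\theta|^2,\qquad R(\lambda)=\sum_{j\le p}\Big\{\lambda_j^2\frac{\sigma_j^2}n+(1-\lambda_j)^2\theta_j^2\Big\},$$
$$S(\lambda)=\sum_{j\le p}\Big\{\lambda_j^2\frac{\hat\sigma_j^2}n+(1-\lambda_j)^2\Big(\hat\theta_j^2-\frac{\hat\sigma_j^2}n\Big)\Big\}.$$
Let $\hat\lambda$ be any measurable minimizer of $S$ over $\Lambda_n$, and let $z_\alpha$ be the upper normal $\alpha$-quantile. Define
$$\mathcal D=\Big\{\vartheta\in\mathbb R^p:\ |\vartheta-\hat\lambda\circ\hat\theta|^2\le S(\hat\lambda)+\frac{z_\alpha\hat\tau}{n}\Big\},\qquad \hat\tau^2=2p\Big(1+\sum_{j\le\sqrt n}\hat\theta_j^2\Big).$$

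This is the ball of JGW with a different variance estimator. Their formula omits the covariances between the $U_j$. These covariances produce the factor $\int f^2$, familiar from Hall (1984), which $\hat\tau^2/(2p)$ estimates.

We say that $\mathcal D$ is *exact* if $\sup_{\mathcal F}|P_f(\theta\in\mathcal D)-(1-\alpha)|\to0$, and that it *collapses* if $\sup_{\mathcal F}P_f(\theta\in\mathcal D)\to0$.

**THEOREM 3.2.** *Assume (2).*

1. *If $p=O(n)$, then $\mathcal D$ is exact for every regular sequence.*
2. *If $p/n\to\infty$, then $\mathcal D$ collapses for some regular sequence of convex classes.*

The proofs apply along subsequences. Hence, under (2), exactness for all regular sequences is equivalent to $p=O(n)$.

**THEOREM 3.3.** *Assume (2) and let $1<\gamma<2$. Consider either of the following families:*

*(a) all sequences with exponent $\gamma$, with $\beta=2/\gamma$;*

*(b) all sequences of convex classes with exponent $\gamma$, with $\beta=\gamma/(2\gamma-2)$.*

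1. *If $p=o\{(n/\log^6n)^\beta\}$, then $\mathcal D$ is exact for every sequence in the family.*
2. *If $p/(n\log n)^\beta\to\infty$, then $\mathcal D$ collapses for some sequence in the family.*

In both theorems the collapse persists when $\hat\tau$ is replaced by any statistic that is $O_P(\sqrt p)$ uniformly over $\mathcal F$. Better variance estimation cannot prevent it.

The thresholds also determine when the tail bias can be made negligible. Let $\mathcal C$ be the ball in $L_2[0,1]$ with center $\hat f=1+\sum_{j\le p}\hat\lambda_j\hat\theta_j\phi_j$ and the same radius as $\mathcal D$.

**COROLLARY 3.1.** *Put $m_*=(\gamma-1)/4$ for family (a) and $m_*=3/4-1/\gamma$ for family (b), and let $m>0$.*

1. *If $m>m_*$, some $p$ satisfying (2) gives $P_f(f\in\mathcal C)\to1-\alpha$ uniformly over $\mathcal F$, for every sequence in the family. If $m>1/4$, then $p=n$ does so for every regular sequence.*
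2. *If $m<m_*$, then for every $p$ satisfying (2), some sequence in the family has $\inf_{\mathcal F}P_f(f\in\mathcal C)\to0$.*

## 4 Proof of the Theorems

All asymptotic statements are uniform over $\mathcal F$. Constants in $\lesssim$ may depend on $M,m,C_0,K,\gamma$; in the proof of Theorem 3.1 they depend at most on $M$. The argument has five steps.

Step 1. Show that $\sum_jU_j/\hat\tau$ is asymptotically standard normal.

Step 2. Show that selection affects the pivot only through $\langle\hat\lambda,U\rangle$.

Step 3. Show that this term is negligible below the thresholds.

Step 4. Construct a small set containing a vector aligned with $U$.

Step 5. Show that minimizing $S$ produces such an alignment above the thresholds.

The maximal inequalities, namely Theorem 3.1(1) and Lemma 4.4, are proved in the Appendix.

Let $X_i=(\phi_j(Y_i))_{j\le p}$, $\xi_i=X_i-\theta$, $\Gamma=\mathbb EX_1X_1^T$ and $\Sigma=\operatorname{Cov}X_1$. Then $|X_{ij}|\le\sqrt2$ and $\Sigma\preceq\Gamma\preceq MI$. Direct calculation gives
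$$U=\frac1{n-1}\sum_{i\ne k}\xi_i\circ\xi_k,\qquad \operatorname{Cov}U=\frac{2n}{n-1}\,\Sigma\circ\Sigma\preceq4M^2I. \tag{3}$$
By Hoeffding's inequality, $\mathbb EU_j^4$ is bounded by an absolute constant. With the convention $\theta_0=0$,
$$\Sigma_{jk}=1\{j=k\}+(\theta_{|j-k|}+\theta_{j+k})/\sqrt2-\theta_j\theta_k. \tag{4}$$
Let $a_{ik}$ be either $\langle X_i,X_k\rangle$ or $\langle\xi_i,\xi_k\rangle$. Then $|a_{12}|\le8p$ and $\mathbb E(a_{12}^2\mid Y_1)\le8Mp$, so
$$\mathbb Ea_{12}^4\lesssim p^3,\qquad \mathbb Ea_{12}^2a_{13}^2\lesssim p^2,\qquad 0\le\mathbb Ea_{12}a_{23}a_{34}a_{41}\le M^4p. \tag{5}$$
The last expectation is $\operatorname{tr}\Gamma^4$ or $\operatorname{tr}\Sigma^4$.

We use three standard facts repeatedly. First, the expected seminorm of a centered Gaussian vector increases with its covariance matrix; we call this Gaussian comparison. Second, Dudley's bound with $Q_j\propto y_j^2$ gives
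$$\mathbb E\|Z\circ y\|_T\lesssim|y|\,J(T),\qquad 0\in T\subset[-1,1]^p. \tag{6}$$
Third, independent positive semidefinite $d\times d$ matrices $W_i$ satisfy, in operator norm,
$$\mathbb E\Big\|\sum W_i\Big\|\lesssim\Big\|\sum\mathbb EW_i\Big\|+\log(2d)\,\mathbb E\max_i\|W_i\| \tag{7}$$
(Tropp, 2016).

**LEMMA 4.1.** *For an integer $r\ge1$, let $H=\sum_{i\le nr}g_iX_i$ and $H'=\sum_{i\le n}g_i'X_i'$. Here the $X_i,X_i'$ are copies of $X_1$, the $g_i,g_i'$ are standard normal, and all are independent. For every seminorm,*
$$\mathbb E\Big\|\sum_{i\le n}\xi_i\Big\|\lesssim\frac{\mathbb E\|H\|}{\sqrt{\log(1+r)}},\qquad \mathbb E\|U\|\lesssim\frac{\mathbb E\|H\circ H'\|}{n\sqrt{\log(1+r)}}.$$

PROOF. Divide the $nr$ indices into $n$ blocks of size $r$. Condition on the $X_i$ and on the position and sign of the $g_i$ of largest modulus in each block. The conditional mean of $H$ is distributed as $c_r\sum_{i\le n}\epsilon_iX_i$, where the $\epsilon_i$ are independent signs and
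$$c_r=\mathbb E\max_{i\le r}|g_i|\gtrsim\sqrt{\log(1+r)}.$$
Jensen's inequality and symmetrization give the first bound.

For a uniformly random subset $I$ of $\{1,\dots,n\}$,
$$(n-1)U=4\,\mathbb E_I\Big(\sum_{i\in I}\xi_i\Big)\circ\Big(\sum_{k\notin I}\xi_k\Big).$$
For fixed $I$ the two sums are independent. By Jensen's inequality, completing each to $n$ independent centered terms does not decrease the expected seminorm. Apply the first bound to one sum with the given $r$, and to the other with $r=1$. □

**LEMMA 4.2.** *Under (2), $\hat\tau^2/(2p)=\int f^2+o_P(1)$ and $\sum_jU_j/\hat\tau\rightsquigarrow N(0,1)$.*

PROOF. The first claim follows from $\mathbb E\sum_{j\le\sqrt n}(\hat\theta_j-\theta_j)^2\le2/\sqrt n$ and $\sum_{j>\sqrt n}\theta_j^2\le C_0n^{-m}$.

Put $s_p=\sum_l\min(l,p)\theta_l^2=o(p)$. The Toeplitz part of (4), including the identity, has squared Hilbert–Schmidt norm $p\int f^2-s_p$. The Hankel part has squared norm at most $s_p$, and the rank-one part has bounded norm. Thus $\operatorname{tr}\Sigma^2=p(\int f^2+o(1))$, and (3) gives $\operatorname{Var}\sum_jU_j\sim2p\int f^2$.

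Let $a_{ik}=\langle\xi_i,\xi_k\rangle$. By de Jong (1987, Proposition 3.2), the standardized sum $\sum_{i<k}a_{ik}$ is asymptotically normal if
$$n^2\mathbb Ea_{12}^4+n^3\mathbb Ea_{12}^2a_{13}^2+n^4\mathbb Ea_{12}a_{23}a_{34}a_{41}=o\{n^4(\mathbb Ea_{12}^2)^2\}.$$
Since $\mathbb Ea_{12}^2=\operatorname{tr}\Sigma^2\asymp p$, this follows from (5) and (2) along every sequence in $\mathcal F$. □

**LEMMA 4.3.** *Under (2), every regular sequence satisfies $|\hat\lambda|^2=o_P(p)$ and*
$$n\{L(\hat\lambda)-S(\hat\lambda)\}=-\sum_jU_j+2\langle\hat\lambda,U\rangle+o_P(\sqrt p). \tag{8}$$

PROOF. Expanding the squares gives
$$n(L-S)(\lambda)=\sum_j(2\lambda_j-1)U_j-2\sqrt n\sum_j(1-\lambda_j)\theta_jE_j, \tag{9}$$
$$n(S-R)(\lambda)=\sum_j\lambda_j^2(\hat\sigma_j^2-\sigma_j^2)+\sum_j(1-\lambda_j)^2(U_j+2\sqrt n\,\theta_jE_j). \tag{10}$$

We first bound the linear terms. Restrict $\sum_{i\le n}X_iX_i^T$ to the coordinates $2^k\le j<2^{k+1}$, $j\le p$. By (7), its expected norm is $\lesssim n+(k+1)2^k\lesssim(k+1)p$. On these coordinates $\theta$ has norm $\lesssim2^{-km}$. Lemma 4.1 with $r=1$, Gaussian comparison and (6) give, for $0\in T\subset[-1,1]^p$,
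$$\mathbb E\sup_{t\in T}\Big|\sqrt n\sum_{2^l\le j\le p}t_j\theta_jE_j\Big|\lesssim J(T)\sqrt p\sum_{k\ge l}\sqrt{k+1}\,2^{-km}. \tag{11}$$

The sets $\{1-\lambda\}$ and $\{(1-\lambda)\circ(1-\lambda)\}$, for $\lambda\in\Lambda_n$, contain $0$ and have bounded entropy integrals. Also $\mathbb E|\hat\sigma_j^2-\sigma_j^2|\lesssim n^{-1/2}$. Hence (10), (11) and Theorem 3.1(1) give
$$\sup_{\Lambda_n}n|S-R|=O_P(p/\sqrt n+p/\sqrt D+\sqrt p)=o_P(p).$$
The modulator $1\{j\le\sqrt n\}$ has $nR\le2\sqrt n+C_0n^{1-m}=o(p)$, so $nR(\hat\lambda)=o_P(p)$. By (4), $\sigma_j^2\ge1/2$ for all but boundedly many $j$. Therefore $|\hat\lambda|^2=o_P(p)$.

Finally, split the last sum in (9) at $2^l$. For fixed $l$, the initial part at $\hat\lambda$ is bounded by
$$2\{nR(\hat\lambda)\}^{1/2}\Big(\sum_{j<2^l}E_j^2\Big)^{1/2}=o_P(\sqrt p).$$
Bound the rest by (11) and let $l\to\infty$. □

**LEMMA 4.4.** *Let $\eta_n\to0$ and $T_n=\{\lambda\in\Lambda_n:|\lambda|\le\eta_n\sqrt p\}$. Under the hypotheses of Theorem 3.2(1) or 3.3(1), $\mathbb E\|U\|_{T_n}=o(\sqrt p)$. Under (2) alone, $\mathbb E\|U\|_{\mathcal M}=O(\sqrt p)$.*

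PROOF OF THEOREMS 3.2(1) AND 3.3(1). By Lemma 4.3, $P(\hat\lambda\in T_n)\to1$ for some $\eta_n\to0$. Lemma 4.4 gives $\langle\hat\lambda,U\rangle=o_P(\sqrt p)$. The event $\theta\in\mathcal D$ says that the left side of (8) is at most $z_\alpha\hat\tau$. Now apply Lemma 4.2. □

We turn to the lower bounds.

**LEMMA 4.5.** *For $n\ge2$ and $p\ge1$ there is a set $0\in V\subset\{0,1\}^p$ of vectors supported on $j>p/2$, depending only on $n$ and $p$, with $\log\#V\le CD$ and the following properties. Here $c$ and $C$ are positive absolute constants.*

1. *If $f\equiv1$, then $\mathbb E\max_{v\in V}\langle v,U\rangle\ge cp$.*
2. *If $n\to\infty$ and $p/n\to\infty$, then $\inf_{\mathcal F}P_f(\max_{v\in V}\langle v,U\rangle\ge cp)\to1$.*

PROOF. Divide $[0,1]$ into $\nu=\lceil C_1p(1+p/n)\rceil$ equal cells, where the absolute constant $C_1\ge2$ is chosen below. Let $\psi_j(y)$ be the value of $\phi_j$ at the midpoint of the cell containing $y$. Put
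$$\bar Q_j=\frac1{n-1}\sum_{i\ne k}\psi_j(Y_i)\psi_j(Y_k),\qquad v_j=1\{j>p/2,\ \bar Q_j>0\}.$$
Let $V$ consist of $0$ and all possible values of $v$. Since $v$ depends only on the cell counts,
$$\#V\le\min\Big\{2^p,\ 1+\binom{n+\nu}n\Big\}.$$
The first bound gives $\log\#V\le D$ when $p\le n$. The second gives $\log\#V\le CD$ when $p>n$. Checking signs coordinate by coordinate shows that
$$\langle v,U\rangle\ge\sum_{j>p/2}(U_j)_+-\sum_j|U_j-\bar Q_j|. \tag{12}$$

Because $p<\nu$, discrete cosine orthogonality makes $1,\psi_1,\dots,\psi_p$ orthonormal. Thus $b_j=\int\psi_jf$ satisfies $\sum_jb_j^2\le\|f-1\|_2^2$. Write $\bar\xi_{ij}=\psi_j(Y_i)-b_j$. Then
$$\bar Q_j=\frac1{n-1}\sum_{i\ne k}\bar\xi_{ij}\bar\xi_{kj}+2b_j\sum_i\bar\xi_{ij}+nb_j^2 .$$
The first term differs from $U_j$ by a degenerate $U$-statistic. Its $L_2$ norm is at most an absolute multiple of $\|\phi_j-\psi_j\|_\infty\le\pi p/\nu$. Consequently, for an absolute constant $C_2$,
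$$\mathbb E\sum_j|U_j-\bar Q_j|\le C_2\big(p^2/\nu+\sqrt{np}\,\|f-1\|_2+n\|f-1\|_2^2\big). \tag{13}$$

Suppose $f\equiv1$. Then $\mathbb EU_j=0$, $\mathbb EU_j^2\ge2$ and $\mathbb EU_j^4$ is bounded. By Hölder's inequality, $\mathbb E(U_j)_+=\frac12\mathbb E|U_j|$ is bounded below. The right side of (13) is at most $C_2p/C_1$, so a large $C_1$ gives part 1.

In part 2 the right side of (13) is $o(p)$. Take any sequence of densities in $\mathcal F$ and indices $j,k>p/2$ with $|j-k|\ge\sqrt p$. By (4) and $|\theta_l|\lesssim l^{-m}$, the covariance matrix of $(E_j,E_k)$ tends to the identity. The central limit theorem for bounded summands gives
$$(U_j,U_k)\rightsquigarrow(Z_1^2-1,Z_2^2-1).$$
Fourth moments are bounded. Hence $\mathbb E(U_j)_+\to\mathbb E(Z_1^2-1)_+$ and $\operatorname{Cov}\{(U_j)_+,(U_k)_+\}\to0$, uniformly over such indices. Only $o(p^2)$ pairs were excluded, so Chebyshev's inequality gives
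$$p^{-1}\sum_{j>p/2}(U_j)_+=\tfrac12\mathbb E(Z_1^2-1)_++o_P(1).$$
Now use (12). □

Theorem 3.1(2) follows, since $J(V)\le\sqrt{CD}$ and $p=\kappa\sqrt{Dp}$.

**LEMMA 4.6.** *Assume (2), $p/n\to\infty$, $\delta\to0$ and $\delta\sqrt p\to\infty$. Let $W$ be $\delta V$ or its convex hull, and suppose that*
$$\Lambda_n=(\mathcal M+W)\cap[0,1]^p$$
*is regular. Then $n\{L(\hat\lambda)-S(\hat\lambda)\}/\sqrt p\to\infty$ in probability, uniformly over $\mathcal F$.*

PROOF. Write $\hat\lambda=\mu+w$ with $\mu\in\mathcal M$ and $w\in W$. Since $0\le\mu\le\hat\lambda$ and $\mu$ is nonincreasing, Lemma 4.3 gives
$$\max_{j>p/2}\mu_j^2\le2|\hat\lambda|^2/p=o_P(1).$$
Let $v$ maximize $\langle v,U\rangle$ over $V$. With probability tending to one, $\lambda'=\mu+\delta v$ belongs to $\Lambda_n$.

Put $Q_j=n\hat\theta_j^2-\hat\sigma_j^2=U_j+2\sqrt n\,\theta_jE_j+n\theta_j^2$. Then
$$nS(\lambda)=\sum_j\big(\lambda_j^2\,n\hat\theta_j^2-2\lambda_jQ_j+Q_j\big).$$
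We have $n|\hat\theta|^2=O_P(p)$ and $\mathbb E\sum_j|Q_j-U_j|\lesssim\sqrt{np}+n=o(p)$. The vectors $\lambda'$ and $\hat\lambda$ differ only on $j>p/2$. There they differ by at most $\delta$, and both are uniformly $o_P(1)$. Hence, with probability tending to one,
$$0\le nS(\lambda')-nS(\hat\lambda)=-2\langle\delta v-w,U\rangle+o_P(\delta p).$$
By Lemma 4.5, $\langle w,U\rangle\ge\delta p\,(c-o_P(1))$. Lemmas 4.2 and 4.4 show that $\sum_jU_j$ and $\langle\mu,U\rangle$ are $O_P(\sqrt p)$. Since $\delta p\gg\sqrt p$, the claim follows from (8). □

PROOF OF THEOREMS 3.2(2) AND 3.3(2). The class in Lemma 4.6 is compact, contains $\mathcal M$, and is convex if $W$ is. Also
$$\log N(2u,\Lambda_n)\le\log N(u,\mathcal M)+\log N(u,W).$$
It remains to choose $\delta$ and bound the entropy of $W$. All three choices below have $\delta\to0$, and $D\lesssim n\log n$ under (2).

For family (a), take $W=\delta V$ and $\delta=D^{-1/\gamma}$. Then $\log N(u,W)\lesssim D\,1\{u<\delta\}\le u^{-\gamma}$, and $\delta\sqrt p\to\infty$ by hypothesis.

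Now let $W$ be the convex hull, and put $u_0=\delta/\kappa$. For any $Q$, the map $t\mapsto(\sqrt{Q(j)}\,t_j)$ sends $W$ to the convex hull of at most $\#V$ points of norm at most $\delta$. Its Gaussian width is therefore $\lesssim\delta\sqrt D=u_0\sqrt p$. Sudakov's inequality, followed by a volume bound inside balls of radius $u_0$, gives
$$\log N(u,W)\lesssim\begin{cases}p\,(u_0/u)^2,&u\ge u_0,\\ p\log(3u_0/u),&u<u_0.\end{cases} \tag{14}$$
Also $N(u,W)=1$ for $u\ge\delta$.

For Theorem 3.2, take $\delta=\sqrt{\kappa/p}$. Since $\kappa\to\infty$, we have $\delta\sqrt p\to\infty$. By (14),
$$J(W)\lesssim\sqrt p\,u_0(1+\log\kappa)=\kappa^{-1/2}(1+\log\kappa)\to0,$$
so the sequence is regular.

For family (b), take $\delta=\kappa p^{-1/\gamma}$. Then (14) gives $\log N(u,W)\lesssim p(u_0/u)^\gamma=u^{-\gamma}$. Moreover $\delta^2p=p^{1/\beta}/D\to\infty$. □

PROOF OF COROLLARY 3.1. The condition $m>m_*$ is equivalent to $2/(4m+1)<\beta$. Take $p=\lceil n^b\rceil$ with
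$$\max\{1,2/(4m+1)\}<b<\min(2,\beta),$$
or take $p=n$ if $m>1/4$. Then $0\le\|f-\hat f\|_2^2-L(\hat\lambda)\le C_0p^{-2m}=o(\sqrt p/n)$, and the proof of exactness applies to $\mathcal C$.

If $m<m_*$, choose $\beta<b<2/(4m+1)$. For those $n$ with $p\ge n^b$, use the classes of Theorem 3.3(2). For the others, use $\mathcal M$ and $f=1+cp^{-m}\phi_{p+1}$, which lies in $\mathcal F$ for small $c$. Then $nS(\hat\lambda)\le nS(0)=\sum_jU_j$, so the squared radius is at most $O_P(\sqrt p/n)$. But $\|f-\hat f\|_2^2\ge c^2p^{-2m}\gg\sqrt p/n$. □

## 5 Discussion

Weak correlation and Gaussian marginal limits do not suffice to transfer an entropy bound to dependent processes. Take $f\equiv1$ and $n\ll p\ll n^2$. The $U_j$ are uncorrelated, and their sums with bounded weights, divided by $\sqrt p$, are asymptotically Gaussian by the argument of Lemma 4.2. Nevertheless the analogue of (1) fails by the factor $\kappa\to\infty$. Thus Theorem 6.1 of JGW does not hold in its stated generality. Theorem 3.1(1) supplies a bound of the required form for $U$ whenever $p=O(n)$, which includes their range.

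The choice of basis also matters. The upper bound in Theorem 3.1 uses only orthonormality and boundedness. The lower bound uses the fact that cosines can be discretized cheaply. For Rademacher functions under the uniform density, the $U_j$ are independent and the factor $\kappa$ is absent.

Our lower bounds concern the worst class of a given entropy. They do not apply to the monotone class, for which Theorem 3.3(b) with $\gamma<4/3$ gives exactness throughout (2). We have not treated coverage for $p<n$, and the exact logarithmic factors in Theorem 3.3 remain open.

## Appendix: Maximal Inequalities for Dependent Coefficients

PROOF OF THEOREM 3.1(1). Put $h=\max(n,p)$, $r=\lfloor\sqrt{h/n}\rfloor$ and $N=nr$. Then $N\le h$ and $N^2\le nh$. Take $H$ and $H'$ from Lemma 4.1. Given the $X_i$, the vector $H$ is Gaussian with covariance $A=\sum_{i\le N}X_iX_i^T$.

Write $H=\sum_{k\ge0}H_k$ by projecting on eigenspaces of $A$. The piece $H_0$ corresponds to eigenvalues in $[0,4h]$. For $k\ge1$, the piece $H_k$ corresponds to $(2^{k+1}h,2^{k+2}h]$. The conditional covariance of $H_k$ is at most $2^{k+2}hI$. Decompose $H'$ in the same way, using its own covariance and the same $h$.

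The nonzero eigenvalues $\rho_i$ of $A$ are those of the Gram matrix $(\langle X_i,X_k\rangle)$. Its diagonal entries are at most $2p$. Let $O$ be its off-diagonal part. Sorting closed walks of length four by the number of distinct vertices and using (5),
$$\mathbb E\operatorname{tr}O^4\lesssim N^2p^3+N^3p^2+N^4p\lesssim N^2ph^2\le nph^3 .$$
If $\rho_i>4h$, Weyl's inequality shows that the corresponding eigenvalue of $O$ is at least $\rho_i/2$. Hence
$$\sum_{\rho_i>s}\rho_i\le16s^{-3}\operatorname{tr}O^4,\qquad s\ge4h.$$
The same argument applies to $H'$, and $\mathbb E|H'|^2\le2np$. Therefore
$$\mathbb E|H_k|^2\lesssim np\,8^{-k}\quad(k\ge1),\qquad \mathbb E|H_l'|^2\lesssim np\,8^{-l}\quad(l\ge0). \tag{15}$$

If $k\le l$, condition on $H_l'$ and the $X_i$, and apply Gaussian comparison and (6) to $H_k$. If $k>l$, exchange the roles of the two factors. Neither case uses the length of $H_0$, so (15) gives
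$$\mathbb E\|H_k\circ H_l'\|_T\lesssim J(T)\sqrt{hnp}\;2^{\min(k,l)/2}\,8^{-\max(k,l)/2}. \tag{16}$$
The right side is summable in $(k,l)$. Since $\log(1+r)\asymp\log(1+h/n)$, Lemma 4.1 yields
$$\mathbb E\|U\|_T\lesssim J(T)\Big\{\frac{hp}{n\log(1+h/n)}\Big\}^{1/2}\lesssim\kappa J(T)\sqrt p .\qquad\square$$

The convex case of Lemma 4.4 needs two further lemmas. The first is a variant of a decomposition of Milman and Pisier (1987). We include its proof.

**LEMMA A.1.** *Let $T\subset\mathbb R^p$ be a symmetric convex body that, for each $d\le p$, is covered by at most $e^d$ Euclidean balls of radius $\varepsilon_d$. Put $d_k=\lfloor2^{-k}p\rfloor$. There are mutually orthogonal projections $P_k$ of rank $d_k-d_{k+1}$, for $d_k\ge1$, which sum to $I$ and satisfy*
$$\mathbb E\|P_kZ\|_T\lesssim\varepsilon_{d_k}\sqrt{d_k}\,\log(2d_k).$$

PROOF. It suffices to split off $\lceil d/2\rceil$ dimensions from an arbitrary subspace $F$ of dimension $d$, and then iterate on the complement.

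Let $B$ be the projection of $T$ on $F$, let $|\cdot|_B$ be the norm with unit ball $B$, and let $Z$ be standard normal in $F$. By the theorem of Figiel, Tomczak-Jaegermann and Pisier (Pisier, 1989, Chapters 2 and 3), there is an invertible $A$ on $F$ with
$$\mathbb E|AZ|_B\le\sqrt d,\qquad \mathbb E\|(A^{-1})^TZ\|_B\lesssim\sqrt d\,\log(2d).$$
By polar decomposition we may take $A$ positive definite. Let $s$ be its $d'$-th largest eigenvalue, where $d'=\lfloor d/2\rfloor+1$.

Markov's inequality gives $P(AZ\in2\sqrt d\,B)\ge1/2$. So $AZ$ lies in some fixed ball of radius $2\sqrt d\,\varepsilon_d$ with probability at least $e^{-d}/2$. Project on the top $d'$ eigenvectors and bound the Gaussian density by its maximum. The same probability is then at most
$$\Big(\frac{4e\,d\,\varepsilon_d^2}{d's^2}\Big)^{d'/2}\le(5\varepsilon_d/s)^{d'} .$$
Thus $s\lesssim\varepsilon_d$. The projection $P$ on the last $\lceil d/2\rceil$ eigenvectors satisfies $P\preceq s^2A^{-2}$ on $F$. Gaussian comparison gives $\mathbb E\|PZ\|_T\le s\,\mathbb E\|A^{-1}Z\|_B$, as required. □

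The second lemma bounds the cost of dependence in a subspace by the dimension of that subspace.

**LEMMA A.2.** *Let $f\le M$ and $p\le n^2$. For every orthogonal projection $P$ of rank at most $d$ and every bounded $T$,*
$$\mathbb E\|PU\|_T\lesssim\log^2(2d)\,\sqrt{1+d/n}\;\mathbb E\|PZ\|_T .$$

PROOF. Use Lemma 4.1 with $r=1$. Put $G=H'/\sqrt n$ and $\zeta_i=P(X_i\circ G)$. Given $G$ and the $X_i$, the vector $P(H\circ H')/n$ is Gaussian with covariance $\Omega=n^{-1}\sum_i\zeta_i\zeta_i^T\preceq\|\Omega\|P$. It suffices to prove
$$\mathbb E\|\Omega\|\lesssim\log^4(2d)\,(1+d/n). \tag{17}$$
We apply (7) conditionally on $G$.

For every $s>0$,
$$\|\mathbb E(\Omega\mid G)\|\le M\|P\operatorname{diag}(G)^2P\|\le M\Big\{s+\sum_jP_{jj}(G_j^2-s)_+\Big\}.$$
Given the $X_i'$, each $G_j$ is centered normal with variance at most $2$. Hence $\mathbb E(G_j^2-s)_+\le8e^{-s/4}$. With $s=4\log(2d)$, the display has expectation $\lesssim\log(2d)$.

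Given $X_1$, the vector $\zeta_1$ is the sum of the independent centered vectors $\omega_k=n^{-1/2}g_k'P(X_1\circ X_k')$. Here $|P(X_1\circ X_k')|^2$ is at most $4p$ and has conditional mean at most $2Md$. For an integer $q\ge2$, Theorem 6.20 of Ledoux and Talagrand (1991) gives, conditionally on $X_1$,
$$(\mathbb E|\zeta_1|^{2q})^{1/q}\lesssim q^2\Big\{\mathbb E|\zeta_1|^2+\Big(\sum_k\mathbb E|\omega_k|^{2q}\Big)^{1/q}\Big\}\lesssim q^2d+q^3(p/n)^{1-1/q}d^{1/q}.$$
Since $\mathbb E\max_i|\zeta_i|^2\le(n\,\mathbb E|\zeta_1|^{2q})^{1/q}$,
$$n^{-1}\mathbb E\max_i|\zeta_i|^2\lesssim q^2d\,n^{1/q-1}+q^3(p/n^2)^{1-1/q}d^{1/q}.$$
Take $q=2+\lceil\log d\rceil$, so that $d^{1/q}\le e$. If $d\le\sqrt n$, then $d\,n^{1/q-1}\le1$. Otherwise $n^{1/q}\le e^2$. In both cases the right side is $\lesssim q^3(1+d/n)$, and (7) gives (17). □

PROOF OF LEMMA 4.4. Write $\eta=\eta_n$.

*Regular classes with $p=O(n)$.* For $y\in\mathbb R^p$, put $s(y)=(p\sum_jy_j^4)^{1/4}\ge|y|$. If $t\in T_n$, then $\sum_jt_j^4\le\eta^2p$, so $|t\circ y|\le\sqrt\eta\,s(y)$. Dudley's integral stops at this radius, which gives
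$$\mathbb E\|Z\circ y\|_{T_n}\lesssim s(y)\,J(\sqrt\eta,\Lambda_n).$$
In the proof of Theorem 3.1, each coordinate of $H_k$ or $H_l'$ is conditionally normal with variance at most $2N=O(n)$. Thus $\mathbb Es(H_k)$ and $\mathbb Es(H_l')$ are $O(\sqrt{np})$. For each fixed $(k,l)$, the left side of (16) with $T=T_n$ is therefore $o(\sqrt{hnp})$. Dominated convergence, using (16), shows that the sum has the same order. Lemma 4.1 gives $\mathbb E\|U\|_{T_n}=o(\sqrt p)$.

*Convex classes with exponent $\gamma$.* The set $T=(\Lambda_n-\Lambda_n)/\sqrt p$ is a symmetric convex body containing $\Lambda_n/\sqrt p$. It satisfies Lemma A.1 with $\varepsilon_d\lesssim d^{-1/\gamma}$. By Lemma A.2,
$$\mathbb E\|P_kU\|_T\lesssim d_k^{1/2-1/\gamma}\log^3(2d_k)\,\big(1+\sqrt{d_k/n}\big).$$
Fix $d\ge1$, and let $P$ be the sum of the $P_k$ with $d_k\le d$. It has rank at most $d$, so $\mathbb E|PU|\lesssim\sqrt d$ by (3). Use Cauchy–Schwarz for this part and sum the last display over the others:
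$$\frac{\mathbb E\|U\|_{T_n}}{\sqrt p}\lesssim\eta\sqrt d+d^{1/2-1/\gamma}\log^3(2d)+\frac{p^{1-1/\gamma}\log^3p}{\sqrt n}. \tag{18}$$
The last term tends to zero by hypothesis. Let $n\to\infty$ and then $d\to\infty$.

Inequality (18) holds for every $\eta$ under (2). Taking $\Lambda_n=\mathcal M$, $\gamma=5/4$ and $\eta=d=1$ proves the assertion about $\mathcal M$.

*General classes with exponent $\gamma$.* Suppose $\Lambda_n$ shatters $d$ coordinates with margin $u$. The Varshamov–Gilbert bound, with $Q$ uniform on those coordinates, gives $d\lesssim\log N(u/3,\Lambda_n)\lesssim u^{-\gamma}$.

Alon, Ben-David, Cesa-Bianchi and Haussler (1997, Lemma 3.5) bound the sup-norm entropy of a subset of $[0,1]^p$ at scale $u$. Their bound is a constant times $\log^2(2p/u)$ times one plus the shattering dimension at margin $u/4$. Hence $\Lambda_n$ has sup-norm entropy $\lesssim u^{-\gamma}\log^2(2p/u)$ for $u\le1$.

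Put $\varepsilon=(\log^3p/n)^{1/\gamma}$. Let $T_0\ni0$ be a maximal $\varepsilon$-separated subset of $T_n$ in sup norm. Then
$$\mathbb E\|U\|_{T_n}\le\mathbb E\|U\|_{T_0}+C\varepsilon p,$$
and $T_0$ has sup-norm entropy $\lesssim\max(u,\varepsilon)^{-\gamma}\log^2p$.

Apply Lemma 4.1 with $r=1$. Let $\hat\Gamma=n^{-1}\sum_iX_iX_i^T$, and define $\hat\Gamma'$ likewise. We have $\langle t,H\circ H'\rangle/n=g^T\Psi_tg'$, where $(\Psi_t)_{ik}=\langle t,X_i\circ X_k'\rangle/n$ and
$$\|\Psi_t\|_{HS}^2=t^T(\hat\Gamma\circ\hat\Gamma')t,\qquad \|\Psi_t\|\le(\|\hat\Gamma\|\|\hat\Gamma'\|)^{1/2}\max_j|t_j|.$$
By (7), $\mathbb E\|\hat\Gamma\|\lesssim(p/n)\log p$. Given $\hat\Gamma'$, the matrix
$$\hat\Gamma\circ\hat\Gamma'=n^{-1}\sum_i\operatorname{diag}(X_i)\,\hat\Gamma'\operatorname{diag}(X_i)$$
has mean $\Gamma\circ\hat\Gamma'\preceq2MI$, by the Schur product theorem. A second application of (7) gives
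$$\mathbb E\|\hat\Gamma\circ\hat\Gamma'\|\lesssim1+p\log^2p/n^2\lesssim1.$$

Conditionally on both samples, Bernstein's inequality gives
$$P(|g^T\Psi_tg'|>x)\le2\exp\{-c\min(x^2/\|\Psi_t\|_{HS}^2,\ x/\|\Psi_t\|)\}.$$
For a process with such increments, the expected supremum is bounded, up to a constant, by the integral of the square root of the entropy in the first metric plus the integral of the entropy in the second (Talagrand, 2014, Theorem 2.2.23). Averaging over the samples,
$$\mathbb E\|U\|_{T_0}\lesssim\sqrt p\,J(\eta,\Lambda_n)+\frac{p\log p}n\,\varepsilon^{1-\gamma}\log^2p=\sqrt p\,J(\eta,\Lambda_n)+\varepsilon p .$$
The hypothesis on $p$ gives $\varepsilon p=o(\sqrt p)$, which completes the proof. □

## References

ALON, N., BEN-DAVID, S., CESA-BIANCHI, N. and HAUSSLER, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44**, 615–631.

BERAN, R. and DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856.

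DE JONG, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261–277.

HALL, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.

JANG, W., GENOVESE, C. and WASSERMAN, L. Nonparametric confidence sets for densities. Manuscript, Duke University and Carnegie Mellon University.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

LERASLE, M. (2010). Adaptive non-asymptotic confidence balls in density estimation. arXiv:1007.4528.

LERASLE, M., MAGALHÃES, N. and REYNAUD-BOURET, P. (2015). Optimal kernel selection for density estimation. arXiv:1511.02112.

MILMAN, V. D. and PISIER, G. (1987). Gaussian processes and mixed volumes. *Ann. Probab.* **15**, 292–304.

NOLAN, D. and POLLARD, D. (1987). U-processes: rates of convergence. *Ann. Statist.* **15**, 780–799.

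PISIER, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

ROBINS, J., LI, L., TCHETGEN TCHETGEN, E. and VAN DER VAART, A. (2016). Asymptotic normality of quadratic estimators. *Stochastic Process. Appl.* **126**. arXiv:1512.02280.

ROBINS, J. and VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–253.

TALAGRAND, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer, Heidelberg.

TROPP, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 173–202. Birkhäuser.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
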